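\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Hred}{\mathcal{H}^{\mathit{red}}}
\newcommand{\WE}{W_{\mathcal{E}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathit{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inv}{\mathit{Inv}}
\newcommand{\flow}{\mathit{Flow}}
\newcommand{\edges}{\mathit{Edges}}
\newcommand{\initst}{s_{\mathit{init}}}

\begin{document}

\title{A Short Proof of the Stability Criteria for Planar Probabilistic
Piecewise Constant Derivative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Stability Criteria for Planar PPCD}
\institute{}
\maketitle

\begin{abstract}
Das and Prabhakar characterized the \emph{absolute} and \emph{almost sure
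stability} of \emph{Planar Probabilistic Piecewise Constant Derivative Systems
(Planar PPCD)} in terms of a finite weighted Markov chain, which makes both
properties decidable for rational data. We give a short, self-contained proof
of their theorem. As in their work, executions start on a facet of an invariant
and neither block nor hit the origin. The reduction to the chain follows from
scaling. Both directions of the almost sure criterion follow from one identity
for the maximum of the path weight over a sliding window, of the kind used by
Garsia. The proof needs no ergodic theorem, random walk theory or bisimulation.
It covers the case of zero mean weight, which the original argument does not
justify, and it dispenses with the assumptions of aperiodicity and
irreducibility.

\keywords{Stability \and Probabilistic piecewise constant derivative systems
\and Markov chains}
\end{abstract}

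\section{Introduction}

A Stochastic Hybrid System (SHS) is stable if its executions settle at an
equilibrium in spite of random disturbances. Most methods for proving stability
search for a Lyapunov function and give no verdict when the search fails, so
classes of SHS that admit an exact test are of interest. Das and
Prabhakar~\cite{DP21} identified such a class, the planar \emph{Probabilistic
Piecewise Constant Derivative Systems (PPCD)}. In these systems a point crosses
a cone of the plane at constant velocity, and a new cone and velocity are drawn
at random when it reaches the boundary. A system is \emph{absolutely stable} if
all its executions converge to the origin, and \emph{almost surely stable} if
they do so with probability $1$.

The main result of~\cite{DP21} concerns executions that start on a boundary ray
and neither block nor hit the origin. It reduces both properties to a finite
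Markov chain whose edge weights record the change in the logarithm of the
distance to the origin. An infinite weight, which stands for a flow that never
leaves its cone, rules out both. If all weights are finite, absolute stability
holds exactly when all cycles have negative weight. If the chain is moreover
irreducible and aperiodic, almost sure stability holds exactly when the
stationary mean weight $\WE$ is negative. In this paper we give a simpler proof
of these statements.

The difficulty lies in the almost sure criterion. Let $L_n$ be the weight of
the first $n$ edges of a path. The proof in~\cite{DP21} applies the ergodic
theorem to an auxiliary chain to get $L_n/n\to\WE$, and then replaces
$\lim L_n$ by $\lim n\WE$. This last step is not justified when $\WE=0$, since
a sequence such as $-\sqrt n$ has average $0$ and still tends to $-\infty$. The
usual remedy is a second argument, based on return times and the fluctuation
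theory of random walks.

Our approach is to look at maxima instead of averages. In a stationary chain,
moving a window forward by one step changes the maximum of $L_n$ over the
window by $\WE$ in expectation. If $L_n$ tends to $-\infty$, moving an infinite
window cannot raise the maximum and must sometimes lower it, so $\WE<0$. If
$L_n$ is unbounded above, moving a long window does not lower the maximum, so
$\WE\ge0$. These two observations give the two directions of the criterion, and
neither involves the period of the chain. Beyond basic facts about finite
chains, they use only bounded convergence and Fatou's lemma. The reduction to
the finite chain also becomes shorter. A single scaling identity replaces the
coordinate calculation, the inductive lifting of paths and the bisimulation
of~\cite{DP21}.

Section~\ref{sec:related} reviews earlier work and the origin of our arguments,
and Section~\ref{sec:case} gives an example. Section~\ref{sec:prelim} fixes
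notation. We prove the criteria for weighted chains in Section~\ref{sec:chains}
and the main theorem, Theorem~\ref{thm:main}, in Section~\ref{sec:ppcd}.
Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Lyapunov methods for SHS are surveyed in~\cite{Teel14}. For hybrid systems
without probabilities, decidability of stability was studied in~\cite{PV13},
and an analysis through the cycles of a weighted graph was developed
in~\cite{PS13}. The model, the quotient and the criteria that we treat come
from~\cite{DP21}. Our proof of the cycle criterion is a compressed form of the
cycle decomposition used there. A sequel~\cite{DP23} gives a sufficient
condition for stability in expectation of polyhedral systems in any dimension.

The almost sure criterion is known in other settings. Fang, Loparo and
Feng~\cite{FLF94} characterize almost sure stability of scalar jump linear
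systems. Br\'azdil, Bro\v{z}ek and Etessami~\cite{BBE10} relate divergence of
the total reward of a finite chain to its mean payoff, for rewards in
$\{-1,0,1\}$. They pass to the random walk observed at returns to a state and
apply results on sums of independent variables. Alsmeyer and
Buckmann~\cite{AB18} develop that approach for countable chains. For general
stationary sequences, the impossibility of diverging with zero mean is due to
Kesten~\cite{Kesten75}; see also Atkinson~\cite{Atkinson76}. We use none of
these results.

Our main device is also classical. Comparing a maximum of partial sums with its
shift is the idea of Garsia's proof of the maximal ergodic
theorem~\cite{Garsia65}. The sufficiency half of Theorem~\ref{thm:as} adapts
the known derivation of the strong law of large numbers from this idea (compare
Fitzsimmons~\cite{Fitz21}). Equation~\eqref{eq:balance} in the necessity half
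is a form of the balance equation for the stationary queue of
Loynes~\cite{Loynes62}. Our contribution is to obtain both halves from one
elementary lemma on finite chains, and with it a short complete proof of the
theorem of~\cite{DP21}.

\section{Case Study: A robot circling the origin}\label{sec:case}

We specialize the faulty robot of~\cite{DP21} to show why periodic chains and
the case $\WE=0$ matter. A robot starts at $(0,1)$ and moves counterclockwise.
Its velocities in the second, third and fourth quadrants are $(-1,-1)$,
$(1,-1)$ and $(1,1)$, so each of these crossings preserves its distance to the
origin. On entering the first quadrant it takes the velocity $(-2,1)$ with
probability $p\in(0,1)$, which halves the distance. Otherwise it takes the
velocity $(-1,2)$, which doubles the distance.

The associated chain has five states and is irreducible. It has period $4$, so
the almost sure criterion of~\cite{DP21} does not apply to it as stated. Its
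simple cycles have weights $\pm\log2$, and $\WE=\frac14(1-2p)\log2$. By
Theorem~\ref{thm:main}, the robot is never absolutely stable, and it is almost
surely stable exactly when $p>1/2$. At $p=1/2$ the limit of $L_n/n$ is $0$,
which by itself decides nothing.

\section{Preliminaries}\label{sec:prelim}

\subsection{Discrete-time Markov Chain}

A Discrete-time Markov Chain (DTMC) consists of a set $S$ of states and a
probability distribution $P(s,\cdot)$ on $S$ for each $s\in S$. Its set of
\emph{edges} is $\calE=\{(s,t):P(s,t)>0\}$. A \emph{path}
$\sigma=\sigma_0\sigma_1\cdots$ is a sequence of states in which consecutive
states form an edge. It is \emph{simple} if no state repeats. A \emph{simple
cycle} is a path with at least one edge whose only repetition is that it ends
where it starts. We write $\prob_s$ for the usual measure on infinite paths
from $s$, which is determined by the probabilities of finite prefixes. The
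\emph{shift} $\theta$ deletes the first state of an infinite path. An event $B$
is \emph{invariant} if $\sigma\in B\iff\theta\sigma\in B$.

A DTMC is \emph{irreducible} if every state is reachable from every other. A
\emph{bottom component} is a nonempty set of mutually reachable states that no
edge leaves; it is itself an irreducible DTMC. We use two textbook facts about
finite chains~\cite{BK08,Norris97}. First, almost every path enters a bottom
component. Second, an irreducible chain has a unique \emph{stationary
distribution}, that is, a distribution $\rho^*$ with $\rho^*P=\rho^*$, and it
is positive at every state. We write $\prob_*=\sum_s\rho^*(s)\prob_s$, with
expectation $\Ex_*$. The equation $\rho^*P=\rho^*$ implies that $\theta$
preserves $\prob_*$.

\subsection{Weighted Discrete-time Markov Chain}

\begin{definition}[Weighted DTMC]
A weighted DTMC (WDTMC) is a DTMC with an initial state $\initst$ and a weight
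function $W:\calE\to\real\cup\{\infty\}$. An edge of weight $\infty$ is called
\emph{infinite}. The weight of a finite path is the sum of the weights of its
edges. For an infinite path $\sigma$ and $n\geq0$ we put
\[
  L_n(\sigma)=\sum_{i=0}^{n-1}W(\sigma_i,\sigma_{i+1}).
\]
\end{definition}

We always discard the states that are not reachable from $\initst$. The
\emph{effective weight} of a finite irreducible WDTMC is
\[
  \WE=\Ex_*[L_1]=\sum_{(s,t)\in\calE}\rho^*(s)P(s,t)W(s,t).
\]

\subsection{Convergence of Weighted Discrete-time Markov Chain}

\begin{definition}[Convergence]
A WDTMC is \emph{absolutely convergent} if $L_n\to-\infty$ on every infinite
path from $\initst$. It is \emph{almost surely convergent} if
$\prob_{\initst}\{L_n\to-\infty\}=1$.
\end{definition}

\begin{remark}\label{rem:inf}
An infinite edge is traversed with positive probability, and $L_n=\infty$ from
then on. It therefore rules out both kinds of convergence. In a finite
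irreducible chain it also makes $\WE=\infty$.
\end{remark}

\subsection{Polyhedral Sets}

A \emph{cone} is a polyhedral subset of $\real^2$ that is preserved by
multiplication by every $\lambda>0$. Its \emph{facets} are the finitely many
rays from the origin that lie in its boundary; a boundary line counts as two
rays. We write $\|x\|$ for the maximum norm of $x$.

\section{Analyzing Convergence of Weighted Discrete-time Markov Chains}
\label{sec:chains}

In both criteria we prove sufficiency by adding a small $\varepsilon>0$ to
every weight and showing that the new path weights $L_n+\varepsilon n$ are
bounded above.

\subsection{Analyzing absolute convergence}

\begin{theorem}\label{thm:abs}
A finite WDTMC is absolutely convergent iff it has no infinite edge and all its
simple cycles have negative weight.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:inf} we may assume that all weights are finite.

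($\Rightarrow$) A path that reaches a cycle of nonnegative weight and repeats
it forever does not satisfy $L_n\to-\infty$.

($\Leftarrow$) There are finitely many simple cycles, so they remain negative
when a small enough $\varepsilon>0$ is added to every edge weight. A finite
path that is not simple contains a simple cycle, and cutting it out increases
the new weight. Hence no path has a larger new weight than the heaviest of the
finitely many simple paths. Thus $L_n+\varepsilon n$ is bounded above, and
$L_n\to-\infty$.\qed
\end{proof}

\subsection{Analyzing almost sure convergence}

For a chain with finite weights, the effect of moving a window by one step is
\[
  D_N=\max(L_1,\dots,L_{N+1})-\max(L_0,\dots,L_N).
\]
Consecutive terms $L_n$ and $L_{n+1}$ differ by at most $\max_e|W(e)|$, so
$|D_N|\le\max_e|W(e)|$ for every $N$.

\begin{lemma}[Sliding window]\label{lem:window}
Let $B$ be an invariant event of a finite irreducible WDTMC with finite
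weights. Then $\prob_s(B)$ has the same value $\beta$ for all states $s$, and
\[
  \Ex_*[\one_B\,D_N]=\beta\,\WE\qquad\text{for every }N\ge0.
\]
\end{lemma}

\begin{proof}
Put $b(s)=\prob_s(B)$. By invariance and the Markov property, $B$ has
conditional probability $b(t)$ given that the first edge is $(s,t)$. Hence
$b(s)=\sum_tP(s,t)b(t)$. So if $b$ is maximal at a state, it is maximal at all
successors of that state, and by irreducibility $b$ is a constant $\beta$.
Thus $B$ is independent of the first edge, which gives
$\Ex_*[\one_BL_1]=\beta\,\WE$.

Now let $G=\max(L_0,\dots,L_N)$, a bounded function. Since
$L_{n+1}=L_1+L_n\circ\theta$ and $\one_B=\one_B\circ\theta$,
\[
  \one_BD_N=\one_BL_1+(\one_BG)\circ\theta-\one_BG .
\]
The last two terms cancel in expectation, because $\theta$ preserves
$\prob_*$.\qed
\end{proof}

\begin{theorem}\label{thm:as}
A finite irreducible WDTMC is almost surely convergent iff $\WE<0$.
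\end{theorem}

\begin{proof}
By Remark~\ref{rem:inf} we may assume that all weights are finite.

($\Rightarrow$) Apply Lemma~\ref{lem:window} to the invariant event
$B=\{L_n\to-\infty\}$. Here $\beta=1$, so $\prob_*(B)=1$. On $B$ the numbers
$M_k=\sup_{n\ge k}L_n$ are finite and decrease to $-\infty$, and
$D_N\to M_1-M_0$. By bounded convergence,
\begin{equation}\label{eq:balance}
  \WE=\Ex_*[M_1-M_0]\le0 .
\end{equation}
If $\WE=0$, then $M_1-M_0=0$ almost surely. As $\theta$ preserves $\prob_*$, it
follows that $M_{k+1}-M_k=(M_1-M_0)\circ\theta^k=0$ almost surely for every
$k$. This contradicts $M_k\to-\infty$.

($\Leftarrow$) Choose $\varepsilon>0$ with $\WE+\varepsilon<0$, add it to every
edge weight, and let $L'_n=L_n+\varepsilon n$ and $D'_N$ refer to the new
weights. Apply Lemma~\ref{lem:window} to these weights and the invariant event
$B=\{\sup_nL'_n=\infty\}$. On $B$ some $L'_n$ exceeds $L'_0$, so $D'_N\ge0$ for
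all large $N$. The $D'_N$ are uniformly bounded, so Fatou's lemma gives
\[
  \beta\,(\WE+\varepsilon)=\liminf_N\Ex_*[\one_BD'_N]
  \ge\Ex_*\bigl[\liminf_N\one_BD'_N\bigr]\ge0 .
\]
Hence $\beta=0$. So on almost every path from $\initst$ the sequence
$L_n+\varepsilon n$ is bounded above, and $L_n\to-\infty$.\qed
\end{proof}

This is all that the theorem of~\cite{DP21} requires. Irreducibility can be
removed in the standard way.

\begin{corollary}\label{cor:general}
A finite WDTMC is almost surely convergent iff it has no infinite edge and
each of its bottom components has negative effective weight.
\end{corollary}

\begin{proof}
Again we may assume that all weights are finite. Almost every path enters a
bottom component, and each component is entered with positive probability.
Given the prefix up to the entry, the rest of the path follows the law of that
component, and the prefix only adds a constant to the weight. Now apply
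Theorem~\ref{thm:as} to each component.\qed
\end{proof}

\subsection{Computability}

The weights in our application are logarithms of rational numbers. To keep the
arithmetic exact, we run the tests of~\cite{DP21} on the \emph{ratios}
$r(s,t)=e^{W(s,t)}$.

\begin{proposition}\label{prop:decide}
Absolute and almost sure convergence are decidable for finite WDTMCs given by
rational probabilities and by ratios that are rational or infinite.
\end{proposition}

\begin{proof}
If there is an infinite edge, both answers are negative. Otherwise, by
Theorem~\ref{thm:abs}, absolute convergence means that the product of the
ratios along each of the finitely many simple cycles is less than $1$. For
almost sure convergence we use Corollary~\ref{cor:general}. In each bottom
component, solve the linear equations for $\rho^*$, which is rational, and let
$d>0$ be a common denominator of the numbers $\rho^*(s)P(s,t)$. The effective
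weight of the component is negative iff
\[
  \prod_{(s,t)}r(s,t)^{\,d\rho^*(s)P(s,t)}<1,
\]
where the product runs over its edges. The exponents are integers, so this is a
comparison of rational numbers.\qed
\end{proof}

As in~\cite{DP21}, the Bellman--Ford algorithm can replace the enumeration of
cycles. We make no claim about running times. In particular, the exponents
above can be large; see~\cite{ESY13} for the complexity of such comparisons.

\section{Probabilistic Piecewise Constant Derivative Systems}\label{sec:ppcd}

\subsection{Formal Definition of Planar PPCD}

\begin{definition}[Planar PPCD~\cite{DP21}]
A planar PPCD $\calH$ has a finite set $Q$ of locations. Each $q\in Q$ has a
cone $\inv(q)$, called its invariant, and a velocity $\flow(q)\in\real^2$. A
set $\edges$ consists of triples $(q,g,\rho)$, where $g$ is a facet of
$\inv(q)$ and $\rho$ is a distribution on $Q$, with at most one triple for each
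pair $(q,g)$.
\end{definition}

We fix an initial location $q_0$ and a nonzero point $x_0\in\inv(q_0)$ that
lies on a facet $f_0$ of some invariant.

\begin{definition}[Semantics]\label{def:sem}
The WDTMC $\calM_\calH$ has states $(q,x)$ with $x\in\inv(q)$, and initial
state $(q_0,x_0)$. With $v=\flow(q)$, the edges leaving $(q,x)$ are as follows.
\begin{itemize}
\item If $x+tv\in\inv(q)$ for all $t\ge0$, there is a self-loop with
probability $1$ and weight $\infty$.
\item Otherwise the point moves within $\inv(q)$ to $y=x+Tv$, where $T$ is the
first positive time at which it lies on the boundary. If $g$ is the facet
containing $y$ and $(q,g,\rho)\in\edges$, the next state is $(q',y)$ with
probability $\rho(q')$, and the weight is $\log(\|y\|/\|x\|)$.
\end{itemize}
\end{definition}

We take $T>0$ so that a point can leave the facet on which it starts, as
intended in~\cite{DP21}. That paper treats the semantics as a Markov chain
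whose infinite paths avoid the origin, and we make this assumption explicit.
We call $\calH$ \emph{well formed} if, at every reachable state to which the
second case applies, the time $T$ and the triple $(q,g,\rho)$ exist, $y\ne0$,
and $g\subseteq\inv(q')$ whenever $\rho(q')>0$.

\begin{definition}[Stability]
$\calH$ is \emph{absolutely stable} if $x_n\to0$ on every infinite path
$(q_0,x_0)(q_1,x_1)\cdots$ of $\calM_\calH$. It is \emph{almost surely stable}
if $x_n\to0$ with probability $1$.
\end{definition}

\subsection{Stability of Planar PPCD}

\begin{lemma}[Scaling]\label{lem:scale}
For $\lambda>0$, the edges leaving $(q,\lambda x)$ are obtained from those
leaving $(q,x)$ by multiplying all points by $\lambda$. Their probabilities and
weights are unchanged.
\end{lemma}

\begin{proof}
We have $\lambda x+(\lambda t)v=\lambda(x+tv)$, and multiplication by $\lambda$
preserves every invariant and every facet. So the same case of
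Definition~\ref{def:sem} applies to both states. In the second case $T$ and $y$
become $\lambda T$ and $\lambda y$, while $g$, $\rho$ and $\|y\|/\|x\|$ stay the
same.\qed
\end{proof}

In the plane a facet is a ray, so any two of its nonzero points are positive
multiples of each other. By Lemma~\ref{lem:scale}, the next definition
therefore does not depend on the choice of $x$.

\begin{definition}[Quotient~\cite{DP21}]
The finite WDTMC $\Hred$ has as states the pairs $(q,f)$ of a location and a
facet that are reachable from the initial state $(q_0,f_0)$. To obtain the
edges leaving $(q,f)$, choose a nonzero $x\in f$, take the edges leaving
$(q,x)$ with their probabilities and weights, and replace every point by the
facet that contains it.
\end{definition}

We can now prove the main theorem. It contains Theorem~5 of~\cite{DP21},
together with the criteria that Theorems~2 and~3 of that paper give for the
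quotient.

\begin{theorem}\label{thm:main}
Let $\calH$ be a well-formed planar PPCD, started at a nonzero point of a
facet.
\begin{enumerate}
\item $\calH$ is absolutely (almost surely) stable iff $\Hred$ is absolutely
(almost surely) convergent.
\item $\calH$ is absolutely stable iff $\Hred$ has no infinite edge and all its
simple cycles have negative weight.
\item If $\Hred$ is irreducible, then $\calH$ is almost surely stable iff
$\WE<0$. In general, $\calH$ is almost surely stable iff $\Hred$ has no
infinite edge and all its bottom components have negative effective weight.
\item Both properties are decidable when the invariants, velocities and
probabilities are given by rational numbers.
\end{enumerate}
\end{theorem}

\begin{proof}
The successors of a state $(q,x)$ have distinct locations. So replacing points
by facets maps the edges leaving $(q,x)$ bijectively onto the edges leaving the
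corresponding state $(q,f)$, and it preserves probabilities and weights. It is
therefore a bijection between the paths of $\calM_\calH$ and of $\Hred$ from
their initial states. This bijection preserves each $L_n$ and the probability
of each finite prefix, and hence also the measure on infinite paths.

On a path without an infinite edge, the weights telescope to
\[
  L_n=\log\|x_n\|-\log\|x_0\| .
\]
A path with an infinite edge stays at a nonzero point from then on, and has
$L_n=\infty$. On every path, then, $x_n\to0$ iff $L_n\to-\infty$. This proves
statement~1. Statements~2 and~3 follow from Theorems~\ref{thm:abs}
and~\ref{thm:as} and Corollary~\ref{cor:general}.

For rational data, choose a nonzero rational point $x$ on each facet. Which
case of Definition~\ref{def:sem} applies, and the time $T$, are determined by
rational linear inequalities in $t$. So $y$ and the ratio $\|y\|/\|x\|$ are
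rational and computable, and Proposition~\ref{prop:decide} gives
statement~4.\qed
\end{proof}

\begin{remark}
A failure of well-formedness is also invariant under scaling, so it is detected
while $\Hred$ is built. Suppose that executions are simply ended at such a
failure, and that only infinite paths count. Then statement~2 keeps its proof,
and a reachable failure rules out almost sure stability because it loses
positive probability.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have reproved the stability criteria of Das and Prabhakar for well-formed
planar PPCD, and their decidability for rational data, from two short lemmas.
Scaling gives the finite chain, and the sliding window identity gives both
directions of the almost sure criterion, including the case of zero effective
weight. Planarity enters only through the fact that a facet is a single ray. In
higher dimensions Lemma~\ref{lem:scale} still holds, but a facet contains
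infinitely many rays, so the argument no longer yields a finite chain.

\end{document}
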